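\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\W}{\mathcal{W}}
\newcommand{\sd}{\mathbin{\triangle}}

\title{Cost Sharing with Hidden Flexibility:\\ Exact Domain Boundaries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An operator serves customers who choose time windows from a menu. Every service date has the same activation cost and unlimited capacity. A verification technology determines which narrower windows a customer can pass off as her own. We ask which menus and technologies allow the operator to select core allocations, for every number of customers, without rewarding collusion. Coalitions may include customers who report truthfully.

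We give a complete answer for all menus of intervals and all verification technologies, and more generally for menus with the Helly property and a chordal overlap graph. A rule that resists coalitions with side payments exists if and only if no induced path of six or more windows has a certain local configuration, called a lever, at both ends. Without side payments, the same characterization holds with a narrower class of levers. On finite menus, both conditions can be tested, and both rules computed, in polynomial time.

With side payments, we also settle the case of arbitrary acceptable sets, provided that every finite collection of them can be imitated by a single type. A rule then exists for every population if and only if the menu has the Helly property and its overlap graph is chordal with no induced six-vertex path. On such domains with the Helly property, a rule for six customers guarantees a rule for any number.
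\end{abstract}

\section{Introduction}\label{sec:introduction}

A contractor that maintains equipment on an island pays for each crossing, however many clients it visits on the day. Its booking form offers a menu of windows, such as a given day, any day before a deadline, or any day at all. Records may rule out some false claims of urgency, but not others. Clients can agree among themselves to book narrower windows than they need, in the hope of moving the cost of a crossing onto someone else. The contractor has little control over the number of clients. It does control the menu and what it verifies.

\citet{pourpouneh2026} introduced this cost-sharing problem. They ask for a rule that selects a core allocation at every reported profile and is strongly coalitionally contraction-proof (SCCP), meaning that no coalition lowers its total payment when some of its members narrow their windows. When every compact interval is on the menu, they prove that such a rule exists for at most three customers, or at most five if one endpoint is verified. They also identify a domain on which population is no obstacle, namely that of a common verified endpoint, where a single date serves everyone. This leaves open the operator's design question: on which domains does a rule exist for every population?

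We answer this question for every menu of intervals and every specification of the possible contractions. The answer extends to all \emph{chordal} domains, which include menus of subtrees of a tree. It is stated in terms of the overlap graph of the menu. A \emph{lever} is a configuration of at most five windows that lets a small group withdraw from an outsider the opportunity to share its dates. An \emph{obstruction} is an induced path of at least six windows with a lever at each end. Theorem~\ref{thm:main} shows that a chordal domain admits a core-selecting SCCP rule for every population exactly when it has no obstruction. The theorem also covers coalitions that cannot make side payments. For them, only obstructions built from the simplest levers matter.

The four- and six-customer examples of \citet{pourpouneh2026} contain obstructions, and our impossibility proof extends their argument. The main work is the converse. A rule has to make consistent choices at all profiles, so it could in principle be defeated by a long sequence of contractions and expansions, even when every short sequence is harmless. We show that this does not happen. Our rule first runs a greedy procedure, and then reassigns the cost of each date according to a priority that depends on the profile. Under this rule, a contraction relieves at most one payer, and only if the contracting customer starts to pay. It follows that, on chordal domains, if a core-selecting rule for each population can resist deviations with at most two misreports, then one can resist all deviations.

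Our second result needs no geometry. Acceptable sets may be arbitrary sets of dates, routes, or sites. We assume instead that the domain is \emph{flexible}, as it is when a customer who accepts everything can report anything. Theorem~\ref{thm:flexible} shows that a core-selecting SCCP rule then exists for every population exactly when the menu has the Helly property and its overlap graph has no induced cycle on four, five, or six vertices and no induced path on six. Thus the number six is not special to the one-sided interval model. On every flexible domain with the Helly property, the six-customer problem decides whether a rule exists for all populations.

Section~\ref{sec:literature} reviews earlier work, and Section~\ref{sec:model} defines domains and levers. Sections~\ref{sec:chordal} and~\ref{sec:flexible} prove the two characterizations. Section~\ref{sec:robustness} considers weaker incentive requirements, and Section~\ref{sec:conclusion} gives applications and concludes.

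\section{Related Literature}\label{sec:literature}

The closest work is \citet{pourpouneh2026}, from which we take the cost game and the incentive requirements. That paper fixes a domain and finds the largest feasible population. We let the domain vary and determine when there is no largest one. Our results recover its impossibility theorems for coalitions with side payments and its possibility result for Pareto contraction-proofness on one-sided domains. They do not replace its constructions for three and five customers. As in that paper, verification is modeled by type-dependent sets of reports \citep{greenlaffont1986}; see also \citet{krahmerstrausz2025} on misreports in one direction.

The tension between the core and monotonicity goes back to \citet{young1985} and \citet{housmanclark1998}. The device of moving two games with unique core allocations toward a common third game comes from that literature. Under the Helly property, our games are the minimum coloring games of \citet{deng1999}, played on the complement of the overlap graph. The nearest characterization is due to \citet{hamers2014}. In our terms, they show that such a game has a population monotonic allocation scheme exactly when the overlap graph has no induced path or cycle on four vertices. Population monotonicity forbids an arrival from raising any incumbent's payment. Contraction-proofness instead limits how much a change of report may lower payments, and it leads to a different class of graphs. \citet{wang2022} characterize population monotonicity in independent set games.

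Our construction uses classical tools for chordal graphs: simplicial vertices \citep{dirac1961}, the greedy independent set and clique cover of \citet{gavril1972}, and elimination trees \citep{liu1990}. It can be read as a history-independent choice of a maximum independent set that loses at most one vertex under each permitted insertion. \citet{censorhillel2016} obtain a related guarantee, in expectation, for maximal independent sets of arbitrary graphs. \citet{kumabeyoshida2024} obtain stable allocations in optimization games by relaxing the core. We keep both the core and the incentive constraints exact.

\section{Model and Notation}\label{sec:model}

Let $X$ be a set of dates. A \emph{menu} $\W$ is a family of nonempty subsets of $X$, called \emph{windows}. A \emph{domain} consists of a menu and a relation $\to$ on it, where $v\to u$ means that a customer whose true window is $v$ can report $u$. We assume only that $v\to u$ implies $u\subsetneq v$.

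Let $N=\{1,\ldots,n\}$. A profile is a vector $I\in\W^N$, so several customers may have the same window. We normalize the activation cost to one. The cost $\tau_I(C)$ of a coalition $C$ is then the least size of a set of dates that meets $I_i$ for all $i\in C$. A rule assigns payments $x(I)\in\mathbb{R}^N$ to each profile, and we write $x_C(I)=\sum_{i\in C}x_i(I)$. The rule is \emph{core-selecting} if $x_N(I)=\tau_I(N)$ and $x_C(I)\le\tau_I(C)$ for all $I$ and $C$.

A profile $J$ is \emph{admissible} at $I$ if, for each $i$, either $J_i=I_i$ or $I_i\to J_i$. The \emph{contracting customers} form the set $D(I,J)=\{i:J_i\ne I_i\}$. Our two main requirements apply to every $I$, every admissible $J$, and every $C\supseteq D(I,J)$.
\begin{itemize}
\item A rule is \emph{SCCP} if $x_C(J)\ge x_C(I)$.
\item A rule is \emph{strongly Pareto contraction-proof} (SPCP) if it never happens that $x_i(J)\le x_i(I)$ for all $i\in C$ with at least one strict inequality.
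\end{itemize}
Imposing these conditions only for $C=D(I,J)$ gives coalitional contraction-proofness (CCP) and Pareto contraction-proofness in the sense of \citet{pourpouneh2026}. We return to these in Section~\ref{sec:robustness}.

The \emph{overlap graph} has the windows as vertices. Two distinct windows are adjacent if they meet. A domain has the \emph{Helly property} if every finite clique has a common date. It is \emph{chordal} if it has the Helly property and its overlap graph has no induced cycle of length four or more. Every domain whose windows are intervals, or subtrees of a tree, is chordal \citep{gavril1974}. We write $M-p+q$ for $(M\setminus\{p\})\cup\{q\}$.

\begin{lemma}[Basic facts]\label{lem:basic}
\leavevmode
\begin{enumerate}[label=\textup{(\alph*)}]
\item Every core payment lies in $[0,1]$.
\item Suppose that $N$ is partitioned into blocks with costs at most $a_1,\ldots,a_m$, and that some $\sum_j a_j$ customers have pairwise disjoint windows. Then block $j$ pays exactly $a_j$ in every core allocation.
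\item If a core-selecting SCCP rule exists for $n+1$ customers, then one exists for $n$ customers. The same holds for CCP.
\item In a chordal domain, a sequence of windows is an induced path whenever every three consecutive terms form an induced path.
\end{enumerate}
\end{lemma}

\begin{proof}
For (a), we have $0\le\tau_I(N)-\tau_I(N-i)\le x_i\le1$. In (b), the total payment is at least $\sum_j a_j$, and block $j$ pays at most $a_j$. For (c), let customer $n+1$ copy the window of customer $n$, and charge both payments to customer $n$. For (d), take two nonconsecutive terms that meet and are as close in the sequence as possible. They are at least three steps apart. By minimality they are distinct, and they close an induced cycle of length at least four.
\end{proof}

A \emph{lever} is an induced path $(u,w,p)$ for which there is a window $v\to u$ such that
\begin{enumerate}[label=(L\arabic*)]
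\item $v$ meets $p$, or
\item $v$ meets some window $z$ that is disjoint from both $u$ and $w$.
\end{enumerate}
The lever is \emph{direct} if $w\to u$, in which case (L1) holds with $v=w$. An \emph{obstruction} is an induced path
\[
(u,w,p_1,\ldots,p_k,\bar w,\bar u),\qquad k\ge2,
\]
in which $(u,w,p_1)$ and $(\bar u,\bar w,p_k)$ are levers. It is \emph{direct} if both levers are direct.

\begin{example}\label{ex:calendar}
Let the menu consist of all blocks of consecutive dates in a finite calendar. If every contraction is possible, then
\[
\{1\},\ \{1,2\},\ \{2,3\},\ \{3,4\},\ \{4,5\},\ \{5\}
\]
is a direct obstruction. If deadlines are verified, the contraction $\{1,2\}\to\{1\}$ is unavailable. Nevertheless,
\[
\{2\},\ \{2,3\},\ \{3,4\},\ \{4,5\},\ \{5,6\},\ \{6\}
\]
is an obstruction. Its right lever is direct, and its left lever satisfies (L2) with $v=\{1,2\}$ and $z=\{1\}$.
\end{example}

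\section{Chordal Domains}\label{sec:chordal}

We first construct a rule in the absence of obstructions. We then show that any obstruction defeats every rule, and combine the two results.

\subsection{Possibility without obstructions}\label{subsec:possibility}

Until Theorem~\ref{thm:possibility}, fix a finite chordal domain. We treat two settings at once. In the \emph{general setting}, the domain has no obstruction. In the \emph{direct setting}, it has no direct obstruction, and the word lever means direct lever.

\paragraph{The elimination forest.}
Every nonempty finite chordal graph has a simplicial vertex, that is, one whose neighbors form a clique \citep{dirac1961}. A window contained in a simplicial window is also simplicial. We can therefore delete the windows one at a time, always choosing one that is simplicial and inclusion-minimal among those remaining. The \emph{parent} of a window is the first of its neighbors to be deleted after it, if there is one. Write $s\prec t$, and say that $t$ is \emph{above} $s$, if $t$ is a proper ancestor of $s$. A neighbor deleted after $s$ is either the parent of $s$ or a later neighbor of that parent. Induction gives the following properties.
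\begin{enumerate}[label=(F\arabic*)]
\item Adjacent windows are comparable under $\prec$, and $s\subsetneq t$ implies $s\prec t$.
\item If $s\preceq y\prec t$ and $t$ is adjacent to $s$, then $t$ is adjacent to $y$.
\end{enumerate}

Let $T_y=\{s:s\preceq y\}$, and let $\partial y$ be the set of neighbors of $y$ above $y$. The set $\partial y$ is a clique. It consists of exactly those windows outside $T_y$ that have a neighbor in $T_y$. No interior vertex of an induced path lies below both of its neighbors, and hence:
\begin{enumerate}[label=(F\arabic*),start=3]
\item If the last step of an induced path ascends, then all of its steps ascend.
\end{enumerate}

A window \emph{touches} $y$ if it meets some member of $T_y$, or equivalently if it lies in $T_y\cup\partial y$. An \emph{arc} is an ordered pair of adjacent windows. The arc $(r,s)$ \emph{leaves} $y$ if $r$ touches $y$ and $s$ does not. In that case $r\in\partial y$.

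\paragraph{Slots.}
Let $S\subseteq\W$. Its \emph{greedy set} $\Gamma=\Gamma(S)$ is defined from the bottom up: a window of $S$ belongs to $\Gamma$ if and only if no neighbor below it does. The set $\Gamma$ is independent, and the cliques
\[
K_g=\{g\}\cup(\partial g\cap S),\qquad g\in\Gamma,
\]
cover $S$. Thus $\Gamma$ is a maximum independent subset of $S$, as in \citet{gavril1972}. We call any maximum independent subset of $S$ a \emph{packing} of $S$. By counting, a packing has exactly one member in each $K_g$, and each of its members lies in exactly one $K_g$.

The \emph{slot} of $g$ consists of the members of $K_g$ that belong to some packing. For a packing $M$, let $m_g$ denote its member in the slot of $g$, so that $g\preceq m_g$. A window $q\in S\setminus M$ is an \emph{alternative} to $m\in M$ if $M-m+q$ is independent. In that case $q$ and $m$ share a slot.

The symmetric difference of two independent sets induces a bipartite chordal graph, which is a forest. For two packings, the slots define a perfect matching of this forest. A forest has at most one perfect matching.

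\paragraph{Marks and priorities.}
An arc is \emph{armed} if it is the last arc of an induced path that has at least four vertices and begins with a lever. Lemma~\ref{lem:basic}(d) gives two properties.
\begin{enumerate}[label=(A\arabic*)]
\item If $(p,q)$ is armed and $(p,q,r)$ is an induced path, then $(q,r)$ is armed.
\item The arcs $(p,q)$ and $(q,p)$ are never both armed.
\end{enumerate}
Indeed, if (A2) failed, gluing the two paths along their last edge would produce an obstruction.

Given $Z\subseteq\W$, a window $y\in\W$ is \emph{$Z$-marked} if, for every unarmed arc $(r,s)$ that leaves $y$, the window $r$ has a neighbor in $Z\cap T_y$. Here $r$ and $s$ range over the entire menu. The \emph{score} $\sigma_Z(p)$ is the number of $Z$-marked windows that $p$ touches. For adjacent windows, $p$ \emph{$Z$-outranks} $q$ if
\[
\sigma_Z(p)<\sigma_Z(q),\qquad\text{or}\qquad
\sigma_Z(p)=\sigma_Z(q)\ \text{ and }\ p\prec q.
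\]
This relation orders every clique linearly. When $Z$ is omitted, it is the greedy set $\Gamma(S)$.

\paragraph{The marking rule.}
Given a profile, let $S$ be the set of reported windows.
\begin{enumerate}
\item Compute the greedy set of $S$, its slots, and the scores.
\item Select the highest-ranked window in each slot. Denote the set of these \emph{winners} by $M(S)$.
\item For each winner, charge $1$ to the customer of smallest index who reports it. Charge everyone else $0$.
\end{enumerate}

For example, take the menu $\{1\}\prec\{1,2\}\prec\{2,3\}\prec\{3,4\}$ with $\{1,2\}\to\{1\}$, and give the last three windows to three customers. The core charges the first and the third. If the first customer reports $\{1\}$, the greedy set would move the third customer's charge to the second. But $\{1,2\}$ is marked, and it is touched by $\{2,3\}$ and not by $\{3,4\}$. The marking rule therefore leaves the charge where it was.

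\paragraph{Compatibility of the winners.}
The winners are chosen slot by slot, so we must show that they are pairwise disjoint. Fix $S$.

\begin{lemma}[Scores within a slot]\label{lem:scores}
Let $p$ and $q$ be distinct members of a slot.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $(p,q)$ leaves $y$, then $p$ has no neighbor in $\Gamma\cap T_y$.
\item We have $\sigma(p)>\sigma(q)$ if and only if $(p,q)$ leaves a marked window. In that case $(p,q)$ is armed.
\item If $(p,q)$ is armed and $p$ outranks $q$, then $p\prec q$ and $(p,q)$ leaves no marked window.
\end{enumerate}
\end{lemma}

\begin{proof}
A neighbor $g\in\Gamma\cap T_y$ of $p$ lies below $p$, so the slot is that of $g$. Then $q$ meets $g$ and touches $y$. This proves (a).

By (a), if $(p,q)$ leaves a marked window, it is armed. The same holds for $(q,p)$, so by (A2) at most one of these arcs leaves a marked window. The sets of marked windows touched by $p$ and by $q$ are therefore nested, and (b) follows.

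In (c), the inequality $\sigma(q)>\sigma(p)$ would arm $(q,p)$. Hence the scores are equal, which gives both conclusions.
\end{proof}

\begin{lemma}[Propagation of marks]\label{lem:propagation}
Let $a$ be marked and let $b\in\partial a$. If $(b,r)$ is armed for every $r\in\partial b$ that is not adjacent to $a$, then $b$ is marked. In particular, $b$ is marked if $(a,b)$ is armed.
\end{lemma}

\begin{proof}
Let $(r,s)$ be an unarmed arc leaving $b$. Since $(b,r,s)$ is an induced path, (A1) shows that $(b,r)$ is unarmed. Thus $r$ is adjacent to $a$, and $(r,s)$ leaves $a$. It follows that $r$ has a neighbor in $\Gamma\cap T_a\subseteq\Gamma\cap T_b$. The last statement follows from (A1).
\end{proof}

\begin{lemma}[Consistency along paths]\label{lem:paths}
Let $(p_0,\ldots,p_k)$, with $k\ge3$, be an induced path in the overlap graph, not necessarily contained in $S$. Suppose that $p_0,p_1$ share a slot and that $p_{k-1},p_k$ share a slot. If $p_1$ outranks $p_0$, then $p_k$ outranks $p_{k-1}$.
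\end{lemma}

\begin{proof}
Suppose that $p_1$ outranks $p_0$ and $p_{k-1}$ outranks $p_k$. This assumption is unchanged if we reverse the path, so by (F3) we may assume $p_0\prec p_1$. Then $\sigma(p_0)>\sigma(p_1)$. By Lemma~\ref{lem:scores}(b), the arc $(p_0,p_1)$ is armed and leaves a marked window $y$. By (A1), every arc $(p_j,p_{j+1})$ is armed. Lemma~\ref{lem:scores}(c) gives $p_{k-1}\prec p_k$, so the whole path ascends.

If $r\in\partial p_0$ is not adjacent to $y$, then $(p_0,r)$ leaves $y$. This arc is armed, because $y$ is marked and $p_0$ has no neighbor in $\Gamma\cap T_y$. Lemma~\ref{lem:propagation} now shows that $p_0$ is marked, and then that $p_1,\ldots,p_{k-2}$ are marked. But $(p_{k-1},p_k)$ leaves $p_{k-2}$, contrary to Lemma~\ref{lem:scores}(c).
\end{proof}

Call a packing \emph{$Z$-optimal} if each of its members $Z$-outranks all of its alternatives.

\begin{lemma}[Winners]\label{lem:winners}
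The set $M(S)$ is a packing, and it is the only $\Gamma$-optimal one. If $u,v\in S$ and $u\subsetneq v$, then $v\notin M(S)$.
\end{lemma}

\begin{proof}
Start from $\Gamma$, and repeatedly replace a member by an alternative that outranks it. Each step improves one slot, so the process ends at a $\Gamma$-optimal packing.

Let $M$ be any $\Gamma$-optimal packing. Suppose that a member $q$ of another packing $M'$ outranks the member $p$ of $M$ in its slot. Then $q$ is not an alternative to $p$, so it has a second neighbor $\tilde p\in M$. Let $\tilde q$ be the member of $M'$ in the slot of $\tilde p$. The path $(p,q,\tilde p,\tilde q)$ lies in the forest induced by $M\sd M'$, so it is induced. By Lemma~\ref{lem:paths}, $\tilde q$ outranks $\tilde p$. Repeating this argument extends the path indefinitely in a finite forest, which is impossible. Thus $M=M(S)$.

Finally, if $v\in M(S)$ and $u\subsetneq v$ lies in $S$, then $u$ is an alternative to $v$. Every window touched by $u$ is touched by $v$, and $u\prec v$. Hence $u$ outranks $v$, a contradiction.
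\end{proof}

\paragraph{Deleting and inserting windows.}
Call a packing $M$ \emph{supported} if $(g,m_g)$ is armed whenever $m_g\ne g$. The packing $M(S)$ is supported, because a winner above $g$ must have a strictly smaller score than $g$. Every supported packing has the following property.
\begin{enumerate}[label=(S)]
\item If $(r,s)$ is an unarmed arc leaving $y$ and $r$ has a neighbor in $M\cap T_y$, then $r$ has a neighbor in $\Gamma\cap T_y$.
\end{enumerate}
To see this, let the neighbor be $m_g$, so that $g\in T_y$. If $r$ were not adjacent to $g$, then $(g,m_g,r,s)$ would be an induced path whose first arc is armed, contrary to (A1).

\begin{lemma}[Irrelevance of losers]\label{lem:losers}
If $M(S)\subseteq S_0\subseteq S$, then $M(S_0)=M(S)$.
\end{lemma}

\begin{proof}
We show that a packing $M$ equals $M(S)$ if and only if it is $M$-optimal. This proves the lemma, since $\sigma_M$ does not depend on $S$, and passing to $S_0$ only removes alternatives.

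We first claim that a supported packing $M$ is $M$-optimal if and only if it is $\Gamma$-optimal. Let $q$ be an alternative to $m\in M$, and let $y$ be touched by exactly one of $m$ and $q$. It is enough to show that $y$ is $M$-marked if and only if it is $\Gamma$-marked. One direction is (S). For the other, let $(r,s)$ be an arc leaving $y$, and suppose that $r$ has a neighbor $g\in\Gamma\cap T_y$. The window $g$ does not meet both $m$ and $q$, so $m_g\ne m$. Therefore $m_g$ is disjoint from both $m$ and $q$. One of these two lies in the clique $\partial y$, so $m_g\notin\partial y$. Since $m_g$ meets $g$, it follows that $m_g\in T_y$. By (F2), $r$ is adjacent to $m_g$. This proves the claim. In particular, $M(S)$ is $M(S)$-optimal.

By the claim and Lemma~\ref{lem:winners}, it remains to show that an $M$-optimal packing $M$ is supported. We use induction up the forest. Let $g\in\Gamma$ with $m_g\ne g$.

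Suppose first that $g$ is an alternative to $m_g$. Then $\sigma_M(g)>\sigma_M(m_g)$, so $(g,m_g)$ leaves an $M$-marked window $y$. The only neighbor of $g$ in $M$ is $m_g$, which is outside $T_y$. Hence $(g,m_g)$ is armed.

Otherwise, $g$ has a neighbor $m_h\in M$ with $h\ne g$. Since $m_h\notin K_g$, we have $h\preceq m_h\prec g$. Since $\Gamma$ is independent, $h\ne m_h$. By induction $(h,m_h)$ is armed. The path $(h,m_h,g,m_g)$ is induced, so $(g,m_g)$ is armed.
\end{proof}

\begin{lemma}[Levers at a winner]\label{lem:lever}
Let $(u,w,q)$ be a lever with $u\in M(S)$ and $u\prec w\prec q$. Then $q$ is marked, and $q\in\partial y$ for some marked $y\preceq w$.
\end{lemma}

\begin{proof}
Let $v\to u$ be as in the definition of a lever, with $v=w$ in the direct setting. Both $v$ and $w$ lie in $\partial u$. Put $y=v$ if (L1) holds and $v\prec w$, and put $y=w$ otherwise. In both cases $q\in\partial y$.

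For every $r\in\partial y$ that is not adjacent to $u$, the path $(u,y,r)$ is a lever. Indeed, if (L1) holds, then $v$ belongs to the clique $\{y\}\cup\partial y$ and so meets $r$. Otherwise $y=w$, and (L2) does not involve the third vertex.

Consequently, every unarmed arc $(r,s)$ leaving $y$ has $r$ adjacent to $u$. By (S), $y$ is marked. If $r\in\partial q$ is not adjacent to $y$, the path $(u,y,q,r)$ arms $(q,r)$. Thus $q$ is marked by Lemma~\ref{lem:propagation}.
\end{proof}

The next lemma is the main step of the construction.

\begin{lemma}[At most one loss]\label{lem:loss}
Let $v\in S$, $u\notin S$, and $v\to u$. In the direct setting, assume also that $v\in M(S)$. Then
\[
|M(S)\setminus M(S+u)|\le1.
\]
\end{lemma}

\begin{proof}
Write $S'=S+u$, $M=M(S)$, and $M'=M(S')$. If $u\notin M'$, then $M=M'$ by Lemma~\ref{lem:losers}. Assume therefore that $u\in M'$. By the same lemma, we may delete from $S$ every window outside $M\cup M'\cup\{v\}$. In the direct setting, $v$ is then the only neighbor of $u$ in $S$. Each lever used below starts at $u$ and has its second vertex in $S$, so in that setting it is automatically direct.

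Let $\Gamma$ and $\Gamma'$ be the greedy sets of $S$ and $S'$. They agree strictly below $u$.

\medskip\noindent\emph{Step 1: how the marks change.}
We claim that if $(r,s)$ is an unarmed arc leaving $y$, and $r$ has a neighbor $c\in(\Gamma\sd\Gamma')\cap T_y$, then $u\in\Gamma'\cap T_y$ and $r$ is adjacent to $u$.

Every member of $\Gamma\sd\Gamma'$ other than $u$ has a lower neighbor on the other side of this symmetric difference. Hence there is an ascending path $u=c_0,c_1,\ldots,c_j=c$ that alternates between $\Gamma'$ and $\Gamma$. In particular, $u\in\Gamma'\cap T_y$. Suppose that $r$ is not adjacent to $u$, and let $c_i$, with $i\ge1$, be the first vertex adjacent to $r$. By Lemma~\ref{lem:basic}(d), the path $(c_0,\ldots,c_i,r,s)$ is induced. We show that it begins with a lever, which contradicts the choice of $(r,s)$.

Both $v$ and $c_1$ lie in $\partial u$. If $c_1\preceq v$, then $v$ and the third vertex of the path lie in the clique $\{c_1\}\cup\partial c_1$, so (L1) holds. If $v\prec c_1$, then $v\notin\Gamma$, so $v$ has a lower neighbor $z\in\Gamma$. The window $z$ is disjoint from $c_1$, and hence $z\notin\partial u$. If $z\prec u$, then $z$ and $u$ both belong to $\Gamma'$. Thus $z$ is disjoint from $u$ in every case, and (L2) holds. This proves the claim.

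The claim implies that every $\Gamma$-marked window is $\Gamma'$-marked. Call a window \emph{newly marked} if it is $\Gamma'$-marked but not $\Gamma$-marked.

\medskip\noindent\emph{Step 2: whom a new mark can affect.}
Suppose that $y$ is newly marked and that $p\in M\cap\partial y$. We claim that
\begin{enumerate}[label=(\roman*)]
\item $u\in\Gamma'$;
\item $p$ is the lowest member of $M$ above $u$;
\item no member of $M-p$ is adjacent to $u$.
\end{enumerate}

There is an unarmed arc $(r,s)$ leaving $y$ such that $r$ has a neighbor in $\Gamma'\cap T_y$ but none in $\Gamma\cap T_y$. By Step 1, $u\in\Gamma'\cap T_y$ and $r$ is adjacent to $u$. This gives (i). By (S), $r$ has no neighbor in $M\cap T_y$.

Let $m\in M$ satisfy $u\prec m\prec p$. If $m\preceq y$, then (F2) makes $m$ adjacent to $r$. If $y\prec m$, it makes $m$ adjacent to $p$. Both are impossible, which proves (ii).

Now let $m\in M-p$ be adjacent to $u$. If $m$ is above $u$, then it is above $p$ by (ii), and hence adjacent to $p$ by (F2). So $m\prec u$. Write $m=m_g$ with $g\in\Gamma$. Since $g\prec u$, we also have $g\in\Gamma'$, so $g$ is disjoint from $u$. Therefore $g\ne m$, and $(g,m)$ is armed. The induced path $(g,m,u,r,s)$ then arms $(r,s)$. This contradiction proves (iii).

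Call a pair of distinct windows $p\in M$, $q\in M'$ a \emph{reversal} if they share a slot both in $S$ and in $S'$. Then $p$ $\Gamma$-outranks $q$, while $q$ $\Gamma'$-outranks $p$. Since no mark disappears, $(p,q)$ leaves a newly marked window. Hence (i)--(iii) hold for every reversal.

\medskip\noindent\emph{Step 3: the case $|M'|=|M|$.}
Both sets are packings of $S'$. There is no reversal $(p,q)$. Indeed, by (i), $u$ would define a slot of $S'$. By (iii), the member of $M$ in that slot would be $p$, and so $q=u\notin S$.

The slots of $S'$ match $M\setminus M'$ with $M'\setminus M$. Say that a matched pair $(p,q)$ \emph{points to} another matched pair $(\tilde p,\tilde q)$ if $q$ is adjacent to $\tilde p$. This relation is acyclic, because $M\sd M'$ induces a forest. If $(p,q)$ points to no pair and $q\ne u$, then $M-p+q$ is a packing of $S$, and $(p,q)$ is a reversal. Hence the pair $(w,u)$ containing $u$ is the unique sink.

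Suppose that there are other pairs. Then some pair $(p,q)$ points only to $(w,u)$, and $(u,w,q,p)$ is an induced path. If $v$ were disjoint from $q$ and from all members of $M-w$, then $M-p-w+q+v$ would be a packing of $S$. Its member in the slot of $p$ would be $q$, giving a reversal. Thus $v$ meets $q$ or some $z\in M-w$. Such a $z$ is disjoint from $w$, and also from $u$ because $(w,u)$ is a sink. In either case $(u,w,q)$ is a lever, and $(q,p)$ is armed.

In $S'$, the winner $q$ outranks $p$. By Lemma~\ref{lem:scores}(c), $q\prec p$ and $(q,p)$ leaves no $\Gamma'$-marked window. By (F3), the path $(u,w,q,p)$ ascends. Lemma~\ref{lem:lever}, applied to $S'$, gives a $\Gamma'$-marked $y\preceq w$ with $q\in\partial y$. Since $p$ does not touch $w$, the arc $(q,p)$ leaves $y$. This is a contradiction, so $M\setminus M'=\{w\}$.

\medskip\noindent\emph{Step 4: the case $|M'|=|M|+1$.}
Now $M$ and $M'-u$ are packings of $S$. Match their differences by the slots of $S$, and define the acyclic pointing relation as before. In addition, let $u$ point to $(p,q)$ if $u$ is adjacent to $p$. Let $R$ be the set of pairs reachable from $u$.

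Starting from $M$, replace $p$ by $q$ for every $(p,q)\in R$, and add $u$. The result is a packing of $S'$ that differs from $M'$ exactly on the pairs outside $R$. By uniqueness of the perfect matching, each of these pairs shares a slot in $S'$ and is therefore a reversal. If such a pair exists, it is unique by (ii), and $R$ is empty by (iii). The lemma then holds. We may thus assume that all pairs lie in $R$.

If $u$ pointed to two pairs $(w,q)$ and $(\tilde w,\tilde q)$, the induced path $(q,w,u,\tilde w,\tilde q)$ would contradict Lemma~\ref{lem:paths} for $S$. So, if there are at least two pairs, $u$ points to a single pair $(w,q)$, which points to another pair $(p,\tilde q)$. The path $(u,w,q,p,\tilde q)$ is induced. All pairs are reachable from $(w,q)$, so none points to it. Hence the only neighbors of $w$ in $M'$ are $u$ and $q$.

Since $M'-u$ is a packing of $S$, the window $v$ meets one of its members $z$. If $z=q$, then (L1) holds for $(u,w,q)$, and otherwise (L2) holds. Therefore $(p,\tilde q)$ is armed. In $S$, the winner $p$ outranks $\tilde q$. By Lemma~\ref{lem:scores}(c) and (F3), the path ascends and $(p,\tilde q)$ leaves no $\Gamma$-marked window. This arc leaves $q$, which is $\Gamma'$-marked by Lemma~\ref{lem:lever}. So $q$ is newly marked and $p\in M\cap\partial q$. But $w\in M-p$ is adjacent to $u$, contrary to (iii). Hence there is at most one pair.
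\end{proof}

\begin{theorem}[Possibility]\label{thm:possibility}
On a chordal domain with no obstruction, a core-selecting SCCP rule exists for every $n$. On a chordal domain with no direct obstruction, a core-selecting SPCP rule exists for every $n$. In both cases, all payments can be taken in $\{0,1\}$.
\end{theorem}

\begin{proof}
Suppose first that the menu is finite, and use the marking rule of the appropriate setting. By Lemma~\ref{lem:winners}, the $|\Gamma|$ payers have pairwise disjoint windows, so no coalition pays more than its cost. By the Helly property, one date serves each clique $K_g$. The total cost is thus $|\Gamma|$, and the rule is core-selecting.

Let a single customer $i$ change her report from $v$ to $u$, and let $S$ be the set of windows reported before the change. Since $v\notin M(S+u)$, Lemma~\ref{lem:losers} shows that the new winners are $M(S+u)$, whether or not someone still reports $v$.

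If $i$ was a payer, then $v\in M(S)$, and hence $u\notin S$. The winners change, so $u\in M(S+u)$. By Lemma~\ref{lem:loss}, only $v$ is lost. Thus, in both settings,
\begin{equation}\label{eq:payer}
\text{after a contraction by a payer, every payer continues to pay.}
\end{equation}

Now suppose that $i$ was not a payer, and consider the general setting. If $u\notin M(S+u)$, no payment changes. If $u\in M(S+u)$ and $u\in S$, the only possible change is that $i$ replaces the payer who reports $u$. If $u\in M(S+u)$ and $u\notin S$, then $i$ starts to pay, and by Lemma~\ref{lem:loss} at most one customer stops. In every case, no coalition containing $i$ pays less in total. Performing the contractions of a coalition one at a time proves SCCP.

In the direct setting, let $J$ be admissible at $I$, and suppose that no contracting customer pays more at $J$. Those contracting customers who pay nothing at $I$ also pay nothing at $J$. Delete them from both profiles, keeping the indices of the others. By Lemma~\ref{lem:losers}, this changes no remaining payment. The remaining contracting customers are payers. Applying \eqref{eq:payer} to them one at a time shows that every payer at $I$ pays at $J$. No customer gains, so the rule is SPCP.

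Finally, let the menu be infinite and fix $n$. The rules with payments in $\{0,1\}$ form a compact product space. Each core or incentive constraint involves at most two profiles and defines a closed set. Finitely many constraints involve only a finite submenu, which is chordal and has no obstruction of the relevant kind. They can therefore be satisfied together. By compactness, so can all the constraints.
\end{proof}

\subsection{Impossibility with an obstruction}

We now turn the two levers of an obstruction into two groups of customers. When $k$ is even, the argument follows the two-deviation pattern of \citet{pourpouneh2026}. When $k$ is odd, a single deviation suffices, as in their introductory five-firm example.

\begin{theorem}[Impossibility]\label{thm:impossibility}
Suppose that a chordal domain has an obstruction with $k+4$ vertices. For some $n\le k+6$, every core-selecting rule violates SCCP through a coalition of at most seven customers, at most two of whom contract. If the obstruction is direct, every core-selecting rule for $k+2$ customers violates SPCP.
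\end{theorem}

\begin{proof}
Let the obstruction be $(u,w,p_1,\ldots,p_k,\bar w,\bar u)$. Let $v\to u$ be as in the definition of the first lever, with $v=w$ if that lever is direct. If $v$ meets $p_1$ but not $p_2$, we may replace $w$ by $v$, by Lemma~\ref{lem:basic}(d). Form a group $L$ with one \emph{active} customer, whose window is either $v$ or $u$, and with further members as follows.
\begin{enumerate}
\item If $v=w$, there is no other member. Put $a=1$.
\item If $v$ meets $p_1$ and $p_2$, add a customer with window $w$. Put $a=1$.
\item If $v$ is disjoint from $p_1$, add customers with windows $w$ and $z$, where $z$ is given by (L2). Put $a=2$.
\end{enumerate}
Call $L$ \emph{wide} if its active customer has window $v$, and \emph{narrow} if she has window $u$. In both states, $L$ costs at most $a$. When it is wide, it still costs at most $a$ after a customer with window $p_1$ is added. In case 2 this follows from the Helly property. In case 3, serve $z$ with $v$ and $w$ with $p_1$.

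Define $\bar L$ and $\bar a$ in the same way at the other end. Add customers $1,\ldots,k$ with windows $p_1,\ldots,p_k$.

In case 3, replacing $u$ by $z,v$ at the end of the obstruction leaves an induced path, by Lemma~\ref{lem:basic}(d). This can be done at either end or at both. Hence $z$ is disjoint from every window of the obstruction and from its counterpart $\bar z$. Below we list disjoint windows of the obstruction, and $z$ and $\bar z$ are to be added to each list when they are present.

\medskip\noindent\emph{Even $k$.}
Use the partition $L,\{1,2\},\ldots,\{k-1,k\},\bar L$. Let $I^A$ be the profile at which $L$ is wide and $\bar L$ is narrow. The windows $w,p_2,p_4,\ldots,p_k,\bar u$ are disjoint. By Lemma~\ref{lem:basic}(b), $L$ pays $a$, $\bar L$ pays $\bar a$, and each pair pays $1$. The constraint for $L\cup\{1\}$ gives $x_1=0$, so $x_2=1$. The constraints for consecutive customers then force payments $0,1,0,1,\ldots,0,1$ along the path.

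At the profile $I^B$, where $L$ is narrow and $\bar L$ is wide, the groups again pay $a$ and $\bar a$, and the pattern is reversed. In particular, $x_1(I^B)=1$.

At the profile $J$, where both groups are narrow, the windows $u,p_2,p_4,\ldots,p_k,\bar u$ are disjoint. The groups pay $a$ and $\bar a$, and $x_1(J)+x_2(J)=1$. If $x_2(J)<1$, then $L\cup\{2\}$ gains by moving from $I^A$ to $J$. Otherwise, $\bar L\cup\{1\}$ gains by moving from $I^B$ to $J$.

\medskip\noindent\emph{Odd $k$.}
Let both groups be wide at $I$ and narrow at $J$. At $I$, the windows $w,p_2,p_4,\ldots,p_{k-1},\bar w$ are disjoint. Apply Lemma~\ref{lem:basic}(b) to the partition
\[
L,\ \{1,2\},\ \ldots,\ \{k-2,k-1\},\ \bar L\cup\{k\}
\]
and to its mirror image. The groups pay $a$ and $\bar a$, and as before $x_1(I)=0$ and $x_2(I)=1$.

At $J$, the windows $u,p_1,p_3,\ldots,p_k,\bar u$ are disjoint. The partition
\[
L,\ \{1\},\ \{2,3\},\ \ldots,\ \{k-1,k\},\ \bar L
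\]
shows that the groups still pay $a$ and $\bar a$, and that $x_1(J)=1$. Hence $x_2(J)=0$, and $L\cup\bar L\cup\{2\}$ gains.

\medskip
Each group has at most three members, which gives the stated bounds. For a direct obstruction, each group is a single customer whose payment is unchanged. The same deviations then violate SPCP.
\end{proof}

Together, the two theorems determine the boundary among chordal domains.

\begin{theorem}[Exact domain boundary]\label{thm:main}
Consider a chordal domain, such as any menu of intervals with any contraction relation.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A core-selecting SCCP rule exists for every $n$ if and only if there is no obstruction.
\item A core-selecting SPCP rule exists for every $n$ if and only if there is no direct obstruction.
\end{enumerate}
For a finite menu, given by its overlap, inclusion, and contraction relations, each condition can be tested in polynomial time. When it holds, a corresponding rule can be evaluated in time polynomial in $|\W|$ and $n$.
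\end{theorem}

\begin{proof}
The equivalences follow from Theorems~\ref{thm:possibility} and~\ref{thm:impossibility}. The levers can be listed by inspecting five windows at a time. The armed arcs are obtained by extending each lever by one vertex and closing under (A1). An obstruction exists exactly when some edge is armed in both directions. The forest, greedy set, marks, and scores are computed from their definitions. The improvement process in Lemma~\ref{lem:winners} finds the winners in at most $|S|$ replacements.
\end{proof}

\section{Flexible Domains with Arbitrary Acceptable Sets}\label{sec:flexible}

We now drop the assumption that the domain is chordal. A domain is \emph{flexible} if, for every finite set $U$ of windows, there is a window $t$ such that $t\to u$ for all $u\in U-t$. This holds if the menu has an ``any date'' option from which every other option can be reported. It also holds for the two-sided domain of compact intervals. Let $C_m$ and $P_m$ denote the cycle and the path on $m$ vertices.

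\begin{theorem}[Six customers suffice]\label{thm:flexible}
On a flexible domain, the following statements are equivalent.
\begin{enumerate}[label=\textup{(\alph*)}]
\item A core-selecting SCCP rule exists for every $n$.
\item The domain has the Helly property, and a core-selecting SCCP rule exists for $n=6$.
\item The domain has the Helly property, and its overlap graph has no induced $C_4$, $C_5$, $C_6$, or $P_6$.
\end{enumerate}
\end{theorem}

\begin{proof}
Suppose that the Helly property fails, and take a minimal clique with no common date. It has $m\ge3$ members and costs $2$, while any $m-1$ of its members cost $1$. Adding these $m$ core constraints gives $2(m-1)\le m$, which is false. Hence (a) implies (b).

Assume (b). By Lemma~\ref{lem:basic}(c), a rule exists for every $n\le6$. An induced $C_5$ costs $3$, while the constraints for its five edges bound the total payment by $5/2$. So there is no induced $C_5$.

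Suppose that $J=(p_1,\ldots,p_{2m})$ lists an induced $C_4$, $C_6$, or $P_6$ in order. It costs $m$. Let $t$ be given by flexibility for these windows. It is not one of them, since none of them meets all the others. Obtain $I^A$ from $J$ by giving customer $2m$ the window $t$. This profile costs $m$, and deleting any odd-numbered customer reduces its cost to $m-1$. Hence each of the $m$ odd-numbered customers pays $1$ at $I^A$.

By SCCP, these customers and customer $2m$ together pay at least $m$ at $J$. Therefore customers $2,4,\ldots,2m-2$ pay nothing at $J$. Giving $t$ to customer $1$ instead shows that customers $3,5,\ldots,2m-1$ pay nothing at $J$. Thus
\[
x_1(J)+x_{2m}(J)=m.
\]
In a cycle, these two customers cost $1<m$. In $P_6$, they cost $2<m$. Both cases contradict core selection, so (b) implies (c).

Finally, assume (c). Every induced cycle on seven or more vertices contains an induced $P_6$, so the domain is chordal. Every obstruction also contains an induced $P_6$. Theorem~\ref{thm:possibility} gives (a).
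\end{proof}

Condition (c) does not mention the contraction relation. As long as the domain remains flexible, further verification has no effect on whether a rule exists for all populations. Only a change of menu can help.

\section{Robustness}\label{sec:robustness}

\subsection{Small coalitions}

An operator may consider large conspiracies implausible. On chordal domains, this belief does not enlarge the set of feasible designs.

\begin{proposition}[Two misreports suffice]\label{prop:small}
On a chordal domain, suppose that for every $n$ some core-selecting rule satisfies the SCCP inequality whenever $|D(I,J)|\le2$ and $|C|\le7$. Then, for every $n$, there is a core-selecting SCCP rule with payments in $\{0,1\}$.
\end{proposition}

\begin{proof}
Theorem~\ref{thm:impossibility} excludes obstructions, so Theorem~\ref{thm:possibility} applies.
\end{proof}

\subsection{Coalitions in which every member contracts}

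Our impossibility proofs use coalition members who report truthfully. This is inessential if a customer can conceal an irrelevant amount of flexibility. Say that a domain has \emph{slack} if, for every finite set $U$ of windows and every $t\in U$, some window $t^+\to t$ meets the same members of $U$ as $t$ does. The two-sided and one-sided domains of compact real intervals have slack, because disjoint compact intervals are a positive distance apart. Finite menus do not.

\begin{proposition}[Slack]\label{prop:slack}
On domains with slack, the equivalences in Theorems~\ref{thm:main} and~\ref{thm:flexible} remain true with CCP in place of SCCP, and with Pareto contraction-proofness in place of SPCP.
\end{proposition}

\begin{proof}
The possibility statements and the arguments based on empty cores are unaffected. Each remaining impossibility argument gives a true profile $I$, a report $J$, and a gaining coalition $C$. It uses only facts about payments at $I$ that hold in every core allocation.

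For each $i\in C\setminus D(I,J)$ in turn, replace $I_i$ by a window $I_i^+\to I_i$ that has the same overlaps with the current profile. By the Helly property, the cost game is unchanged. The report $J$ is still admissible, its contracting customers are now exactly $C$, and the same gain occurs.
\end{proof}

\section{Discussion and Conclusion}\label{sec:conclusion}

\subsection{Calendars and booking menus}

Consider an induced path of intervals $t_1,\ldots,t_m$, numbered from left to right. The interval $t_{j+2}$ lies wholly to the right of $t_j$ and meets $t_{j+1}$. Hence the right endpoints of $t_1,\ldots,t_{m-1}$ strictly increase. If right endpoints are verified, then $t_2\to t_1$ is impossible, and there is no direct obstruction. This explains why the one-sided domains of \citet{pourpouneh2026} admit Pareto contraction-proof rules for all populations.

Read as real intervals, the two obstructions in Example~\ref{ex:calendar} use four and six customers in the proof of Theorem~\ref{thm:impossibility}. With the argument of Proposition~\ref{prop:slack} and Lemma~\ref{lem:basic}(c), they give the two CCP impossibility theorems of that paper. On finite calendars, they give exact boundaries for the length of the horizon.

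\begin{proposition}[Exact horizon boundaries]
Let the menu consist of all blocks of consecutive dates in $\{1,\ldots,H\}$. If every contraction is possible, a core-selecting SCCP rule exists for every $n$ if and only if $H\le4$. If the possible contractions are those that preserve the last date, such a rule exists for every $n$ if and only if $H\le5$.
\end{proposition}

\begin{proof}
An induced path of six windows has at least five distinct right endpoints, so an obstruction requires $H\ge5$. With verified deadlines, its leftmost window results from a contraction on the left, and so does not contain date $1$. This requires $H\ge6$. Example~\ref{ex:calendar} supplies obstructions in all remaining cases. Apply Theorem~\ref{thm:main}.
\end{proof}

Restricted menus allow horizons of any length. Suppose that the form offers ``on date $d$'', ``by date $d$'', and ``from date $d$'' for every $d$. An interior window of an induced path is neither a single date nor a subset of another window of the path. A path in this menu thus has at most two interior windows. A core-selecting SCCP rule therefore exists for every population, without any verification.

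\subsection{Population boundaries on other domains}

Flexibility cannot be dropped from Theorem~\ref{thm:flexible}. Without it, every integer from three onward is the population boundary of some interval domain.

For $H\ge5$, take the menu $\{1\},\{1,2\},\{2,3\},\ldots,\{H-1,H\},\{H\}$. Allow only the contractions $\{1,2\}\to\{1\}$ and $\{H-1,H\}\to\{H\}$. The whole menu is a direct obstruction with $k=H-3$, so no core-selecting SCCP rule exists for $n\ge H-1$.

Now group each contracted window with its source, and leave the other windows in classes of their own. This gives $H-1$ classes, and no customer can leave her class. If $n\le H-2$, some class is unoccupied. The submenu formed by the occupied classes has no obstruction, since an obstruction must join $\{1\}$ to $\{H\}$. Applying the marking rule of that submenu gives a core-selecting SCCP rule. The boundary is therefore exactly $H-2$.

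\subsection{Conclusion}

For interval menus, and for chordal domains in general, there is a single reason why core selection can be incompatible with coalitional incentives: two levers are joined by an induced path. When no such path exists, a core-selecting rule deters every coalition in every population. On flexible domains with arbitrary acceptable sets, the condition for SCCP reduces to the Helly property and four forbidden graphs.

These results assume equal activation costs and unlimited capacity. They do not determine the largest feasible population on every domain with an obstruction, and they do not cover domains that are neither chordal nor flexible. We leave these cases open.

\end{document}
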